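# Differentially Private Distributed Optimization Is Asymptotically as Accurate as Private Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately $n$ agents can minimize the average of $L$-smooth, $\mu$-strongly convex costs on $\mathbb R^p$ when every message is observed. The messages must be $\epsilon$-differentially private against changing one agent's gradient by at most $\delta$ in the $\ell_1$-norm. Xie, Liu and Chai bounded the mean-square error of one algorithm for this problem. We determine the best possible worst-case error, including its leading constant. It is at least $\delta^2V_p(\epsilon)/(n\mu^2)$, where $V_p(\epsilon)$ is the least variance of noise that makes a single release private. For every $\epsilon$, $p$ and $\kappa=L/\mu$, this value is attained up to a factor $1+o(1)$ as $n\to\infty$. For $\epsilon\le1$, the factor tends to one uniformly as $\kappa^2p/(n\epsilon^2)\to0$. We also give an algorithm with error $O\big(\max\{1,\sqrt{\kappa/n}\}\,p\delta^2/(n\mu^2\epsilon^2)\big)$ for all parameter values. This is optimal up to a universal constant in every dimension whenever $\kappa\le n$ and $\epsilon\le p$. The results hold on every strongly connected directed graph and need no bound on the gradients or the initial error.

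## I. Introduction

Agents that solve an optimization problem together exchange states and gradients, and these messages can expose the data behind their cost functions [2]. When the protection is to hold against anyone who reads the messages, some accuracy has to be given up. This paper asks how much.

Protection can come from correlated randomness, from encryption, or from differential privacy (DP). Correlated randomness [3], [4] requires secrets or links that the adversary cannot see. Encryption [5] requires a computationally bounded adversary. DP [6] with independently generated noise requires neither, and it is the setting considered here.

Huang, Mitra and Vaidya [7] obtained accuracy $O(1/\epsilon^2)$ for costs with bounded gradients. Stronger convergence properties are known when fewer pairs of costs have to be indistinguishable. Examples are the linear convergence in [8], the exact convergence in [9], and the recent result [10] for costs that differ by an affine function. Huang, Wu, Shi, Dey and Shi [11] allowed any two costs whose gradients stay within distance $\delta$.

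The closest work to ours is that of Xie, Liu and Chai [1]. Under the adjacency of [11], they designed a low-sensitivity algorithm with explicit noise parameters and bounded its limiting mean-square error [1, Theorem 2].

More is known when the task is only to compute an average. Nozari, Tallapragada and Cortés [12] showed that a single Laplace perturbation is best within a family of consensus algorithms. Geng and Viswanath [13] found the optimal noise for one scalar release, which has a staircase density. Laplace noise is optimal under the stricter notion of Lipschitz privacy [14]. In learning and statistics, optimal rates without a trusted party are known for bounded data or Lipschitz losses [15], [16], and sharp constants are known for parametric estimation from independent samples [17]. These results do not cover arbitrary heterogeneous costs with unbounded gradients under pure DP.

Three questions are left open by [1]. Firstly, its bound contains two terms that remain even without noise, and its noise terms do not decrease with $n$. Secondly, it has no matching lower bound, so it does not show whether optimization, which needs many releases, is more costly than averaging, which needs one. Thirdly, it is restricted to undirected graphs. Our contributions are the following.

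1) *The Exact Leading Constant.* Every private algorithm, however interactive, has worst-case error at least $\delta^2V_p(\epsilon)/(n\mu^2)$ (Theorem 4). We attain this value asymptotically for every privacy budget (Theorems 3 and 5). To our knowledge, neither the constant nor matching orders were previously known for this problem.

2) *The Optimal Order for Ill-Conditioned Problems in Every Dimension.* A simpler algorithm, which uses only Laplace noise, is within a universal constant of the lower bound whenever $\kappa\le n$ and $\epsilon\le p$ (Theorems 2 and 5). There is no logarithmic loss. In this range, the order of the bound in [1] is improved by a factor $n\kappa^2$ (Section III-B). For $\kappa>n$, a factor $\sqrt{\kappa/n}$ separates our bounds, and we do not close this gap.

3) *Uniform Guarantees on Directed Graphs.* Both algorithms stop in finite time with exact agreement on any strongly connected graph. Their error bounds do not depend on the graph, the starting point, or the dissimilarity of the costs.

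Section II sets up the problem and Section III describes the algorithms. Privacy is proved in Section IV and the accuracy bounds in Section V. Section VI evaluates the optimal constant, and Section VII lists what remains open.

*Notation:* The main symbols are collected in Table I. A bar denotes an average over the agents.

**Table I. Main symbols**

| Symbol | Meaning |
|---|---|
| $n$, $p$ | Number of agents, dimension |
| $L$, $\mu$, $\kappa=L/\mu$ | Smoothness, strong convexity, condition number |
| $\epsilon$, $\delta$ | Privacy budget, adjacency bound |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_1$ | Euclidean norm, $\ell_1$-norm |
| $\mathrm{Lap}(\nu)$ | Independent Laplace coordinates of scale $\nu$ and variance $2\nu^2$ |
| $C$ | A universal constant, not always the same |

## II. Problem Formulation

Agent $i\in\{1,\dots,n\}$ holds a private cost $f_i:\mathbb R^p\to\mathbb R$. The agents seek the minimizer $x^*$ of

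$$f(x)=\frac1n\sum_{i=1}^nf_i(x).$$

We call $\mathcal P=(f_1,\dots,f_n)$ a problem. The graph, a starting point $x(0)$, and the numbers $n,L,\mu,\delta,\epsilon$ are public. The adversary reads all messages and has unlimited computing power.

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The communication graph, which may be directed, is strongly connected.

*Remark 1.* Assumption 1 is that of [1], and Assumption 2 is weaker than its counterpart there. Our upper bounds use only that every $f_i$ is convex and $L$-smooth and that $f$ is $\mu$-strongly convex.

**Definition 1** (Adjacency [11], [1]). Two problems are adjacent if they differ only in the cost of one agent $i$, and $\|\nabla f_i(x)-\nabla f_i'(x)\|_1\le\delta$ for all $x$.

**Definition 2** (Algorithm). There are independent random seeds $r_0,r_1,\dots,r_n$. The seed $Z_0=r_0$ is public, and $r_i$ is known only to agent $i$. The agents speak in cyclic order. The $k$-th message $Z_k$, which may be blank, is a measurable function of the speaker's cost and seed and of $Z_0,\dots,Z_{k-1}$. Seeds and messages take values in standard Borel spaces. The observation sequence is $\mathcal Z=(Z_0,Z_1,\dots)$, and the output $\hat x$ is a measurable function of $\mathcal Z$.

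An algorithm on a given graph is the special case in which agents use only the messages they receive. Infinite runs are allowed: if the shared states converge almost surely, their limit is an output in this sense.

**Definition 3** ($\epsilon$-DP). An algorithm is $\epsilon$-differentially private if $\mathbb P_{\mathcal P}[\mathcal Z\in\mathcal O]\le e^\epsilon\,\mathbb P_{\mathcal P'}[\mathcal Z\in\mathcal O]$ for all adjacent $\mathcal P,\mathcal P'$ and all measurable $\mathcal O$.

**Definition 4** (Accuracy). The accuracy of an algorithm is $d=\sup_{\mathcal P}\mathbb E\|\hat x-x^*\|^2$, where $\mathcal P$ ranges over the problems satisfying Assumption 1. The optimal accuracy $d^*$ is the infimum of $d$ over the $\epsilon$-differentially private algorithms on the given graph.

**Definition 5** (Admissible noise). A probability density $\rho$ on $\mathbb R^p$ is $\epsilon$-admissible if $\rho(x)\le e^\epsilon\rho(y)$ whenever $\|x-y\|_1\le1$. Put

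$$V_p(\epsilon)=\inf_{\rho\ \epsilon\text{-admissible}}\int\|x\|^2\rho(x)\,dx,\qquad d_{\rm avg}=\frac{\delta^2V_p(\epsilon)}{n\mu^2}.$$

Translation preserves admissibility, so the infimum may be taken over densities with mean zero.

The quantity $d_{\rm avg}$ is the error of private averaging. If $L=\mu$, then $x^*=-\mu^{-1}\nabla f(0)$. Each agent can release $\nabla f_i(0)+\delta\zeta_i$ once, with $\zeta_i$ admissible, and averaging these releases gives accuracy arbitrarily close to $d_{\rm avg}$.

## III. Algorithm Design

### A. Algorithm Design

The following properties of $V_p$ set the target for the design.

**Proposition 1.** For all $p\ge1$ and $\epsilon>0$, the following hold.

(i) $\dfrac{2p}{\epsilon^2}\Big(1-\sqrt{12\epsilon/p}\Big)\le V_p(\epsilon)\le\dfrac{2p}{\epsilon^2}$.

(ii) If $\epsilon\le p$, then $V_p(\epsilon)\ge p/(50\epsilon^2)$.

(iii) For $0<\tau<1$,

$$V_p(\epsilon)\le V_p\big((1-\tau^2)\epsilon\big)\le\frac{e^{\tau\epsilon}}{(1-\tau)^2}V_p(\epsilon).$$

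In particular, $V_p$ is positive and continuous.

*Proof.* See Appendix A. ∎

Parts (i) and (ii) show that the target has order $p\delta^2/(n\mu^2\epsilon^2)$ when $\epsilon\le p$. An agent that splits its budget evenly over $T$ Laplace releases multiplies the variance of their mean by $T$. Algorithm 1 therefore calls each agent rarely, and obtains its many steps by calling different agents. Part (iii) shows that a small share of the budget can be set aside at little cost. Algorithm 2 spends almost everything on one release per agent and optimizes with the remainder.

A *release* is a noisy value computed by one agent from its cost. All noise is fresh, independent and private, while all other random draws are public. Set

$$\theta=\min\Big\{\frac12,\sqrt{\frac n{8\kappa}}\Big\},\qquad\lambda=\frac\theta n,\qquad q=e^{-\theta/3},\qquad\sigma^2=\frac{p\delta^2}{n\epsilon^2}.$$

Also let $\omega_t=(1-\lambda)^{n-t}$ and $\Omega=\sum_{t=1}^n\omega_t$. Since $(1-\lambda)^n\ge1-\theta$, we have $n/2\le\Omega\le n$.

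---

**Algorithm 1. Private optimization by random calls**

*Input:* budget $\epsilon$ and starting point $x(0)$.

1. Each agent releases $\nabla f_i(x(0))+\mathrm{Lap}(2\delta/\epsilon)$. Let $g_0$ be the average of these releases. Set $w=z_0=x(0)$ and
$$K=\Big\lceil\frac1\theta\ln\Big(1+\frac{\|g_0\|^2}{\sigma^2}\Big)\Big\rceil,\qquad\nu_k=\frac{7\delta}{\epsilon(1-q)}\,q^{k-K}.\tag{1}$$

2. For each epoch $k=1,\dots,K$:

   (a) Each agent releases $h_i=\nabla f_i(w)+\mathrm{Lap}(\nu_k)$ and sets its counter $m_i$ to $0$.

   (b) For $t=1,\dots,n$, put
   $$u_t=\frac{\theta(1-\lambda)z_{t-1}+(1-\theta)w}{1-\theta\lambda}.$$
   Draw $i$ uniformly and increase $m_i$ by one. Agent $i$ releases $y_t=\nabla f_i(u_t)+\mathrm{Lap}(2^{m_i/2}\nu_k)$. Then put
   $$g_t=y_t-h_i+\bar h,\qquad z_t=(1-\lambda)z_{t-1}+\lambda u_t-\frac\lambda\mu g_t.$$

   (c) Replace $w$ by $(1-\theta)w+\frac\theta\Omega\sum_{t=1}^n\omega_tz_t$, and replace $z_0$ by $z_n$.

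3. Output $\hat x=w$.

---

Step 1 chooses the horizon privately, so no bound on the initial error is needed. The factor $2^{m_i/2}$ keeps an agent within its budget however often it happens to be called.

---

**Algorithm 2. One accurate release, followed by private differences**

*Input:* a split $\epsilon=\epsilon_1+2\epsilon_0$ with $\epsilon_1>0$ and $0<\epsilon_0\le1$, and an $\epsilon_1$-admissible density $\rho$ with mean zero and second moment $V<\infty$. Put $B=3300\,p\kappa^2/\epsilon_0^2$.

1. Run Algorithm 1 with budget $\epsilon_0$, and call its output $a$.

2. Each agent releases $h_i=\nabla f_i(a)+\delta\zeta_i$ with $\zeta_i\sim\rho$.

3. Set $x_0=a$ and all $m_i=0$. For $t=0,\dots,n-1$:

   (a) If $\frac1n\sum_i2^{m_i}>8$, stop and output $\hat x=a$.

   (b) Draw $i$ uniformly and, independently, $v\sim N(0,I_p)$. Let $R=L\|x_t-a\|$. Agent $i$ computes $\Delta=\nabla f_i(x_t)-\nabla f_i(a)$ and releases the scalar
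   $$s=\min\{\|\Delta\|,R\}\operatorname{sign}\langle\Delta,v\rangle+\mathrm{Lap}\big(8R\,2^{m_i/2}/\epsilon_0\big),$$
   with $s=0$ if $R=0$. It then increases $m_i$ by one.

   (c) Put
   $$g_t=\bar h+\sqrt{\pi/2}\;s\,v,\qquad x_{t+1}=x_t-\frac{g_t}{\mu(t+2B)}.$$

4. Output $\hat x=x_n$.

---

Step 3 approximately minimizes the perturbed objective

$$\tilde f(x)=f(x)+\delta\langle\bar\zeta,x\rangle,\tag{2}$$

whose minimizer we denote by $\tilde x$. The sensitivity in this step is $2L\|x_t-a\|$ instead of $\delta$. Both $a$ and $\tilde x$ approach $x^*$ as $n$ grows, so Step 3 contributes only a lower-order error.

*Remark 2* (Implementation). Agent 1 maintains the public variables. It broadcasts along a spanning out-tree, collects averages along a spanning in-tree, and exchanges messages with a called agent along shortest paths. It finally broadcasts $\hat x$. Agent 1 handles only public quantities, so it need not be trusted. Each call takes at most twice the graph diameter in hops. Unlike the updates in [1], the calls are sequential.

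### B. Related Methods

The algorithm of [1] uses stepsizes $\alpha_k=\gamma q_1^{k-1}$ and noise that decays at a rate $q_2\in(q_1,1)$. For sufficiently small $q_1$, [1, Theorem 2] bounds its limiting error by

$$e^{-\frac{\mu\gamma}{1-q_1}}c_1+\frac{\gamma c_2L^2}{n\mu(1-q_1)}+\frac{p\delta^2q_2^2}{\epsilon^2(q_2-q_1)^2}\left[\frac{2\gamma^2}{1-q_2^2}+\frac{(4L+2L^2/\mu)\gamma^3}{1-q_1q_2^2}\right].\tag{3}$$

Here $c_1$ and $c_2$ bound the optimality and consensus errors over the whole run.

To bring the first term below $c_1/e$, one needs $\gamma\ge(1-q_1)/\mu$. We have $(q_2-q_1)/q_2\le1-q_1$ and $1-q_1q_2^2\le3(1-q_1)$. The last term of (3) is then at least $\frac23\kappa^2p\delta^2/(\mu^2\epsilon^2)$. Table II compares this with our results.

**Table II. Error bounds, with $\chi=\kappa^2p/(n\epsilon^2)$**

| Result | Bound in units of $\delta^2/\mu^2$ | Range |
|---|---|---|
| [1, Theorem 2] | No smaller than $\frac23\kappa^2p/\epsilon^2$ | First term of (3) at most $c_1/e$ |
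| Algorithm 1 | $C\max\{1,\sqrt{\kappa/n}\}\,p/(n\epsilon^2)$ | All parameters |
| Algorithm 2 | $(1+C\chi^{1/10})V_p(\epsilon)/n$ | $\epsilon\le1$, $\chi\le1$ |
| Lower bound | $V_p(\epsilon)/n$ | All parameters |

The dependence of (3) on the initial error is a property of the algorithm. For $f_i(x)=\frac c2\|x-x^*\|^2$, its average state satisfies

$$\mathbb E\bar x(k)-x^*=\prod_{j\le k}(1-c\alpha_j)\,(\bar x(0)-x^*).$$

If $L>\mu$, some $c\in[\mu,L]$ makes the infinite product nonzero. For fixed parameters, the accuracy in Definition 4 is then infinite.

Several ingredients of our algorithms come from earlier work.

- The recursion in Algorithm 1 is a variant of MiG [18], and its analysis uses the variance cancellation of Katyusha [19].
- Allocating a Laplace budget unevenly over the steps of an accelerated method appears in [20].
- Adding a random linear term as in (2) is objective perturbation [21].
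- The small sensitivity of gradient differences is exploited in [22], [23].
- The scalar release in Algorithm 2 is modeled on the half-space randomizer of [15].
- Refining a cheap preliminary estimate is a classical route to efficiency, used under local privacy in [17].

## IV. Differential Privacy

The *record* of a run consists of its public draws and releases. We say that a release by agent $i$ *costs* $\epsilon'$ if, given the preceding record, its densities under any two adjacent choices of $f_i$ have ratio at most $e^{\epsilon'}$ everywhere. Adding $\mathrm{Lap}(\nu)$ to a quantity with $\ell_1$-sensitivity $S$ costs $S/\nu$ [6]. A release that is identically zero costs nothing. We use the following form of basic composition.

**Lemma 1.** Suppose that every run has finitely many releases and that all messages are functions of the record. If, along every record, the releases of each agent cost at most $\epsilon$ in total, then the algorithm is $\epsilon$-differentially private.

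*Proof.* The density of a record is the product of the conditional densities of its entries. For two problems that differ at agent $i$, all factors agree except those of the releases of agent $i$. The ratio of the products is therefore at most $e^\epsilon$. Integrating over the records that give an observation in $\mathcal O$ proves the claim. ∎

**Theorem 1.** Algorithms 1 and 2 are $\epsilon$-differentially private.

*Proof.* Every query point and noise scale is determined by the preceding record. Hence each gradient has sensitivity at most $\delta$.

In Algorithm 1, Step 1 costs $\epsilon/2$. Since $\sum_{m\ge0}2^{-m/2}<7/2$, epoch $k$ costs an agent at most $7\delta/(2\nu_k)$. By (1), the epochs together cost at most

$$\frac\epsilon2(1-q)\sum_{k=1}^Kq^{K-k}\le\frac\epsilon2.$$

In Algorithm 2, Step 1 costs at most $\epsilon_0$, and Step 2 costs $\epsilon_1$ by admissibility. The scalar in Step 3 lies in $[-R,R]$ before noise is added. A call therefore costs $\frac{\epsilon_0}42^{-m_i/2}$, and all calls to one agent cost less than $\epsilon_0$. Lemma 1 now applies to both algorithms. ∎

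*Remark 3.* An agent's noise can be recovered from the record and its own cost. Theorem 1 therefore also protects each agent against any coalition of the others that follows the protocol.

## V. Convergence

Both algorithms end in exact agreement, so only the distance of their output from $x^*$ has to be bounded.

### A. Preliminary Analysis and Fundamental Lemmas

The four lemmas below are proved in Appendix B. The first controls the counters.

**Lemma 2.** After at most $n$ independent uniform draws from $\{1,\dots,n\}$, let $m_i$ be the number of times $i$ was drawn, and let $M=\frac1n\sum_i2^{m_i}$. Then $\mathbb EM\le e$ and $\mathbb P[M>8]\le1/n$.

Write $F=f-f(x^*)$. For Algorithm 1, let $\Psi_k$ be the value of

$$\frac\Omega nF(w)+\frac\mu2\|z_0-x^*\|^2$$

after epoch $k$, and let $\Psi_0$ be its initial value.

**Lemma 3.** Let $\mathbb E'$ denote expectation given Step 1 of Algorithm 1. For $1\le k\le K$,

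$$\mathbb E'\Psi_k\le e^{-\theta}\,\mathbb E'\Psi_{k-1}+\frac{15\theta^2p\nu_k^2}{n\mu}.$$

**Lemma 4.** The output of Algorithm 2 satisfies

$$\mathbb E\|\hat x-\tilde x\|^2\le\frac{2B+1}n\,\mathbb E\|a-\tilde x\|^2.$$

The last lemma is the familiar product structure of communication protocols. It also underlies the privacy lower bounds in [24], [25].

**Lemma 5.** Suppose that $f_i$ is determined by a discrete random variable $b_i$, and that $b_1,\dots,b_n$ and the seeds are independent. For any algorithm, the pairs $(b_i,r_i)$, $1\le i\le n$, are conditionally independent given $\mathcal Z$.

### B. Main Results

Assumptions 1 and 2 are in force throughout. We have not optimized the numerical constants.

**Theorem 2.** For all $n,p,\kappa,\delta,\epsilon$, Algorithm 1 has accuracy

$$d\le3\cdot10^5\,\max\Big\{1,\sqrt{\frac\kappa n}\Big\}\frac{p\delta^2}{n\mu^2\epsilon^2}.\tag{4}$$

It uses $n(2K+1)$ gradient evaluations in total, and

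$$\mathbb EK\le1+\frac1\theta\ln\Big(9+\frac{\|\nabla f(x(0))\|^2}{\sigma^2}\Big).$$

*Proof.* Write $g_0=\nabla f(x(0))+\xi$, where $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=8\sigma^2$. Jensen's inequality gives the bound on $\mathbb EK$.

By strong convexity,

$$\mu\Psi_0\le\|\nabla f(x(0))\|^2\le2\|g_0\|^2+2\|\xi\|^2.$$

The choice of $K$ ensures $e^{-\theta K}\|g_0\|^2\le\sigma^2$. Hence $\mathbb E[e^{-\theta K}\Psi_0]\le18\sigma^2/\mu$.

Now iterate Lemma 3, using $e^{-\theta}=q^3$ and (1):

$$\mathbb E\Psi_K\le\frac{18\sigma^2}\mu+\frac{735\,\theta^2\sigma^2}{\mu(1-q)^2}\sum_{j\ge0}q^{3j}q^{-2j}=\frac{\sigma^2}\mu\Big(18+\frac{735\,\theta^2}{(1-q)^3}\Big).$$

Since $\theta\le1/2$, we have $1-q\ge\theta/3-\theta^2/18\ge11\theta/36$. Thus $\mathbb E\Psi_K\le26000\,\sigma^2/(\mu\theta)$.

Finally, $\|\hat x-x^*\|^2\le2F(\hat x)/\mu\le4\Psi_K/\mu$ and $1/\theta\le\sqrt8\max\{1,\sqrt{\kappa/n}\}$. This proves (4). ∎

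**Theorem 3.** If $\kappa\le n$, Algorithm 2 has accuracy

$$d\le\frac{\delta^2}{n\mu^2}\left[\sqrt V+\frac{82\kappa}{\epsilon_0}\sqrt{\frac pn}\Big(\sqrt V+\frac{550\sqrt p}{\epsilon_0}\Big)\right]^2.\tag{5}$$

*Proof.* Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Since $\nabla f(\tilde x)=-\delta\bar\zeta$, strong convexity gives

$$\|\tilde x-x^*\|_{L^2}\le\frac{\delta\sqrt V}{\mu\sqrt n}.$$

Combining this with Theorem 2 for the budget $\epsilon_0$ gives

$$\|a-\tilde x\|_{L^2}\le\frac\delta{\mu\sqrt n}\Big(\sqrt V+\frac{550\sqrt p}{\epsilon_0}\Big).$$

Also $2B+1\le82^2p\kappa^2/\epsilon_0^2$. Now apply Lemma 4 in the inequality $\|\hat x-x^*\|_{L^2}\le\|\tilde x-x^*\|_{L^2}+\|\hat x-\tilde x\|_{L^2}$. ∎

**Theorem 4.** Fix any problem $(f_1^0,\dots,f_n^0)$, and consider the problems with costs $f_i(x)=f_i^0(x)-\delta\langle b_i,x\rangle$, where $b_i\in\mathbb R^p$. Every $\epsilon$-differentially private algorithm satisfies

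$$\sup_{b_1,\dots,b_n}\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{\delta^2V_p(\epsilon)}n.\tag{6}$$

Consequently, $d^*\ge d_{\rm avg}$.

*Proof.* Fix $\eta>0$ and an integer $N>p$. Draw $b_1,\dots,b_n$ independently from the lattice $N^{-1}\mathbb Z^p$, with probabilities proportional to $e^{-\eta\|b\|_1}$. For a random vector $X$, let $\operatorname{Var}(X\mid\mathcal Z)$ be the trace of its conditional covariance.

Let $f^0$ be the average of the $f_i^0$. Then $\nabla f(\hat x)=\nabla f^0(\hat x)-\delta\bar b$, and the first term is a function of $\mathcal Z$. By Lemma 5,

$$\mathbb E\|\nabla f(\hat x)\|^2\ge\delta^2\,\mathbb E\operatorname{Var}(\bar b\mid\mathcal Z)=\frac{\delta^2}{n^2}\sum_{i=1}^n\mathbb E\operatorname{Var}(b_i\mid\mathcal Z).\tag{7}$$

Let $b,b'$ be lattice points with $\|b-b'\|_1\le1$. Changing $b_i$ from $b$ to $b'$ gives an adjacent problem and changes the prior probability by a factor of at most $e^\eta$. Averaging Definition 3 over the other agents' parameters yields

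$$\mathbb P[b_i=b,\ \mathcal Z\in\mathcal O]\le e^{\epsilon+\eta}\,\mathbb P[b_i=b',\ \mathcal Z\in\mathcal O]$$

for every measurable $\mathcal O$. There are countably many such pairs. Hence, almost surely, all of them satisfy

$$\mathbb P[b_i=b\mid\mathcal Z]\le e^{\epsilon+\eta}\,\mathbb P[b_i=b'\mid\mathcal Z].\tag{8}$$

Let $U$ be uniform on $[-\frac1{2N},\frac1{2N})^p$ and independent of everything else. Given $\mathcal Z$, the vector $b_i+U$ has density $x\mapsto N^p\,\mathbb P[b_i=[x]\mid\mathcal Z]$, where $[x]$ is the center of the lattice cube containing $x$. If $\|x-y\|_1\le1-p/N$, then $\|[x]-[y]\|_1\le1$. By (8), the conditional density of

$$\frac{b_i+U-\mathbb E[b_i\mid\mathcal Z]}{1-p/N}$$

is therefore $(\epsilon+\eta)$-admissible. It follows that, almost surely,

$$\operatorname{Var}(b_i\mid\mathcal Z)\ge\Big(1-\frac pN\Big)^2V_p(\epsilon+\eta)-\frac p{12N^2}.$$

Insert this in (7). The supremum in (6) is at least the prior average. Letting $N\to\infty$ and then $\eta\to0$ proves (6), because $V_p$ is continuous.

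For $f_i^0(x)=\frac\mu2\|x\|^2$ we have $\|\nabla f(\hat x)\|=\mu\|\hat x-x^*\|$, which gives the last claim. ∎

These bounds combine into our main result.

**Theorem 5.** Let $\chi=\kappa^2p/(n\epsilon^2)$. On every strongly connected graph, the following hold.

(i) If $\epsilon\le p$, then
$$d_{\rm avg}\le d^*\le C\max\{1,\sqrt{\kappa/n}\}\,d_{\rm avg}.$$

(ii) If $\epsilon\le1$ and $\chi\le1$, then
$$d_{\rm avg}\le d^*\le(1+C\chi^{1/10})\,d_{\rm avg}.$$

(iii) For all fixed $p,L,\mu,\delta$ and every $\epsilon>0$,
$$\lim_{n\to\infty}n\,d^*=\frac{\delta^2}{\mu^2}V_p(\epsilon).$$

*Proof.* The lower bounds come from Theorem 4, and both algorithms are private by Theorem 1. Part (i) follows from Theorem 2 and Proposition 1(ii).

For the other parts, take $\tau\in(0,1/2]$ and run Algorithm 2 with $\epsilon_0=\tau^2\epsilon/2$ and $\epsilon_1=(1-\tau^2)\epsilon$. Choose $\rho$ with $V\le(1+\tau)V_p(\epsilon_1)$. By Proposition 1(iii),

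$$V_p(\epsilon)\le V\le\frac{(1+\tau)e^{\tau\epsilon}}{(1-\tau)^2}V_p(\epsilon).\tag{9}$$

In case (ii), we have $\kappa\le n$ and $\epsilon_0\le1$, so Theorem 3 applies. Put $\tau=\chi^{1/10}/2$. Then

$$\frac\kappa{\epsilon_0}\sqrt{\frac pn}=\frac{2\sqrt\chi}{\tau^2}=64\tau^3,\qquad\frac{\sqrt p}{\epsilon_0}\le\frac{2\sqrt{50V}}{\tau^2},$$

where the inequality uses Proposition 1(ii). The bracket in (5) is thus at most $(1+C\tau)\sqrt V$. Moreover, (9) gives $V\le(1+C\tau)V_p(\epsilon)$. This proves (ii).

In case (iii), put $\tau=n^{-1/10}$. Theorem 3 applies for large $n$. The second term in the bracket of (5) is $O(n^{-1/2}\tau^{-4})=O(n^{-1/10})$, and $V\to V_p(\epsilon)$ by (9). ∎

*Remark 4* (Explicit noise). Suppose $\epsilon\le1$ and $\chi\le1$. Take $\epsilon_0=\chi^{1/6}\epsilon/4$ and $\rho=\mathrm{Lap}(1/\epsilon_1)$. Then (5) gives

$$d\le(1+C\chi^{1/6})\frac{2p\delta^2}{n\mu^2\epsilon^2}.$$

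By Proposition 1(i), this explicit choice has the optimal leading constant whenever $\chi\to0$ and $\epsilon/p\to0$.

*Remark 5* (Gradient norm). We have $\|\nabla f(\hat x)\|\le\delta\|\bar\zeta\|+L\|\hat x-\tilde x\|$. Hence (5), with $\kappa^2$ in place of $\kappa$, also bounds $\mu^{-2}\mathbb E\|\nabla f(\hat x)\|^2$. Algorithm 2 therefore attains (6) asymptotically on the linear perturbations of any given problem.

## VI. Numerical Results

We report no simulations, but the limit in Theorem 5(iii) can be evaluated exactly for $p=1$. Geng and Viswanath [13] proved that a staircase density has the least second moment among all $\epsilon$-private additive noise distributions on the line. With $\beta=e^{-\epsilon}$, that second moment is

$$V_1(\epsilon)=\frac{\beta+\big(\beta(1+\beta)/2\big)^{2/3}}{(1-\beta)^2}.$$

Table III gives its values at the three budgets used in the sensor experiment of [1].

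**Table III. The optimal constant for $p=1$**

| $\epsilon$ | $\lim_{n\to\infty}n\mu^2d^*/\delta^2$ | Laplace value $2/\epsilon^2$ |
|---|---|---|
| $0.1$ | $199.9$ | $200$ |
| $1$ | $1.918$ | $2$ |
| $10$ | $8.47\times10^{-4}$ | $2\times10^{-2}$ |

For large budgets, the optimal constant decays like $e^{-2\epsilon/3}$, whereas the noise terms of (3) decay like $1/\epsilon^2$.

## VII. Conclusion

In a large network, smooth and strongly convex costs can be minimized privately with the same worst-case error as private averaging, including the leading constant. The same order of error is attainable in every dimension whenever $\kappa\le n$ and $\epsilon\le p$.

Three questions remain open: (i) whether the factor $\sqrt{\kappa/n}$ is needed when $\kappa>n$; (ii) whether the leading constant can be attained when $\kappa^2p/(n\epsilon^2)$ is not small; and (iii) whether parallel neighbor averaging can give the same guarantees, with lower-order terms small enough for networks of moderate size.

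## Appendix A. Proof of Proposition 1

The density of $\mathrm{Lap}(1/\epsilon)$ is $\epsilon$-admissible, which gives the upper bound in (i).

Let $\rho$ be any $\epsilon$-admissible density with finite second moment, and let $\zeta\sim\rho$. Splitting a segment into pieces of $\ell_1$-length at most one shows that $\rho(y)\le e^{\epsilon(1+\|x-y\|_1)}\rho(x)$ for all $x,y$. Define

$$\tilde\rho(x)=\sup_y\rho(y)e^{-\epsilon\|x-y\|_1}.$$

Then $\ln\tilde\rho$ is $\epsilon$-Lipschitz in the $\ell_1$-norm, and

$$0<\rho\le\tilde\rho\le e^\epsilon\rho.\tag{10}$$

*Parts (i) and (ii).* Let $\tilde\zeta$ have density proportional to $\tilde\rho$. The Lipschitz bound on the logarithm passes to marginal and conditional densities. If $r$ is the density of $\tilde\zeta_j$ given the preceding coordinates, then for $t\ge0$,

$$\int_{|u|>t}r(u)\,du=\int_0^\infty\big(r(u+t)+r(-u-t)\big)\,du\ge e^{-\epsilon t}.$$

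So $\epsilon|\tilde\zeta_j|$ conditionally dominates a standard exponential variable. For $c>0$, put $\varphi(c)=\int_0^\infty e^{-cu^2-u}\,du$. Jensen's inequality, (10) and successive conditioning give

$$e^{-c\epsilon^2\mathbb E\|\zeta\|^2}\le\mathbb Ee^{-c\epsilon^2\|\zeta\|^2}\le e^\epsilon\,\mathbb Ee^{-c\epsilon^2\|\tilde\zeta\|^2}\le e^\epsilon\varphi(c)^p.$$

Therefore

$$\epsilon^2V_p(\epsilon)\ge\frac{-p\ln\varphi(c)-\epsilon}c.\tag{11}$$

From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\varphi(c)\le1-2c+12c^2\le e^{-2c+12c^2}$. Taking $c=\sqrt{\epsilon/(12p)}$ in (11) proves (i).

Also $\varphi(50)\le\frac12\sqrt{\pi/50}<e^{-2}$. Taking $c=50$ proves (ii).

*Part (iii).* The first inequality holds by definition. For the second, let $\rho_\tau$ be the density proportional to $\rho^{1-\tau}\tilde\rho^{\,\tau}$. By (10), its normalizing constant is at least one and $\rho_\tau\le e^{\tau\epsilon}\rho$. If $\|x-y\|_1\le1-\tau$, then

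$$\ln\frac{\rho_\tau(x)}{\rho_\tau(y)}\le(1-\tau)\epsilon+\tau(1-\tau)\epsilon=(1-\tau^2)\epsilon.$$

A sample from $\rho_\tau$ divided by $1-\tau$ thus has a $(1-\tau^2)\epsilon$-admissible density. Its second moment is at most $e^{\tau\epsilon}(1-\tau)^{-2}\mathbb E\|\zeta\|^2$. Taking the infimum over $\rho$ proves the second inequality.

The two inequalities give continuity. Together with (ii), they give positivity. ∎

## Appendix B. Proofs of the Basic Lemmas

### A. Proof of Lemma 2

Suppose there are $t\le n$ draws. For $c\ge1$,

$$\mathbb Ec^{m_i}=\Big(1+\frac{c-1}n\Big)^t\le e^{c-1},$$

so $\mathbb EM\le e$. For $i\ne j$,

$$\mathbb E2^{m_i+m_j}=(1+2/n)^t\le(1+1/n)^{2t}=\mathbb E2^{m_i}\,\mathbb E2^{m_j}.$$

Hence $\operatorname{Var}M\le\mathbb E4^{m_1}/n\le e^3/n$. Chebyshev's inequality gives $\mathbb P[M>8]\le e^3/(n(8-e)^2)\le1/n$. ∎

### B. Proof of Lemma 3

Fix step $t$ of epoch $k$, and let $\mathbb E_t$ denote expectation given everything before the draw in that step. Write

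$$u=u_t,\qquad\tilde z=(1-\lambda)z_{t-1}+\lambda u,\qquad\alpha=\frac{\theta^2}{n\mu}\le\frac1{8L}.$$

The definition of $u_t$ is equivalent to $u=\theta\tilde z+(1-\theta)w$. Consequently,

$$u_t^+:=\theta z_t+(1-\theta)w=u-\alpha g_t.$$

*The gradient estimate.* Let $D=f(w)-f(u)-\langle\nabla f(u),w-u\rangle\ge0$. A convex $L$-smooth function $f_i$ satisfies [26, Theorem 2.1.5]

$$\|\nabla f_i(u)-\nabla f_i(w)\|^2\le2L\big(f_i(w)-f_i(u)-\langle\nabla f_i(u),w-u\rangle\big).$$

Whatever the values of the $h_i$, we have $\mathbb E_tg_t=\nabla f(u)$. Let $M$ be as in Lemma 2, computed from the counters before step $t$. Then

$$\mathbb E_t\|g_t-\nabla f(u)\|^2\le\frac1n\sum_i\|\nabla f_i(u)-h_i\|^2+4p\nu_k^2M\le4LD+S_t,\tag{12}$$

where

$$S_t=\frac2n\sum_i\|h_i-\nabla f_i(w)\|^2+4p\nu_k^2M.$$

By Lemma 2, $\mathbb E'S_t\le(4+4e)p\nu_k^2\le15p\nu_k^2$.

*One step.* Smoothness and $\alpha L\le1$ give

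$$\mathbb E_tF(u_t^+)\le F(u)-\alpha\|\nabla f(u)\|^2+\frac\alpha2\mathbb E_t\|g_t\|^2.$$

Expanding $z_t=\tilde z-\frac\lambda\mu g_t$ gives

$$\frac{n\mu}2\mathbb E_t\|z_t-x^*\|^2=\frac{n\mu}2\|\tilde z-x^*\|^2-\theta\langle\nabla f(u),\tilde z-x^*\rangle+\frac\alpha2\mathbb E_t\|g_t\|^2.$$

Adding these and using (12), we obtain

$$\begin{aligned}\mathbb E_t\Big[F(u_t^+)+\frac{n\mu}2\|z_t-x^*\|^2\Big]\le{}&F(u)-\theta\langle\nabla f(u),\tilde z-x^*\rangle\\&+\frac{n\mu}2\|\tilde z-x^*\|^2+\frac D2+\alpha S_t.\end{aligned}\tag{13}$$

Now $\theta(\tilde z-x^*)=\theta(u-x^*)+(1-\theta)(u-w)$. Strong convexity and the definition of $D$ therefore yield

$$F(u)-\theta\langle\nabla f(u),\tilde z-x^*\rangle\le-\frac{\theta\mu}2\|u-x^*\|^2+(1-\theta)\big(F(w)-D\big).$$

By convexity of the squared norm and $n\lambda=\theta$,

$$\frac{n\mu}2\|\tilde z-x^*\|^2\le(1-\lambda)\frac{n\mu}2\|z_{t-1}-x^*\|^2+\frac{\theta\mu}2\|u-x^*\|^2.$$

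Insert both bounds in (13). The terms in $\|u-x^*\|^2$ cancel, and the coefficient of $D$ is nonpositive because $\theta\le1/2$. Thus

$$\mathbb E_t\Big[F(u_t^+)+\frac{n\mu}2\|z_t-x^*\|^2\Big]\le(1-\theta)F(w)+(1-\lambda)\frac{n\mu}2\|z_{t-1}-x^*\|^2+\alpha S_t.$$

*One epoch.* Multiply by $\omega_t/n$, apply $\mathbb E'$, and sum over $t=1,\dots,n$. The distance terms telescope. The new value of $w$ is $\Omega^{-1}\sum_t\omega_tu_t^+$, so convexity of $F$ and $\Omega\le n$ give

$$\mathbb E'\Psi_k\le\mathbb E'\Big[(1-\theta)\frac\Omega nF(w)+(1-\lambda)^n\frac\mu2\|z_0-x^*\|^2\Big]+15\alpha p\nu_k^2.$$

Here $w$ and $z_0$ are the values at the start of the epoch. Both $1-\theta$ and $(1-\lambda)^n$ are at most $e^{-\theta}$, which proves the lemma. ∎

### C. Proof of Lemma 4

Condition on Steps 1 and 2 throughout, so that $\Gamma=\|a-\tilde x\|$ is fixed. Let $\mathbb E_t$ denote expectation given everything before the draws in iteration $t$. Suppose that the algorithm has not stopped at or before the test in that iteration.

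Smoothness gives $\|\Delta\|\le R$. For fixed $\Delta$, rotation invariance gives

$$\mathbb E\big[\|\Delta\|\operatorname{sign}\langle\Delta,v\rangle\,v\big]=\sqrt{2/\pi}\,\Delta.$$

Hence $\mathbb E_tg_t=\bar h+\nabla f(x_t)-\nabla f(a)=\nabla\tilde f(x_t)$.

Since $\frac1n\sum_i2^{m_i}\le8$ and $\epsilon_0\le1$,

$$\frac\pi2\mathbb E_t\|sv\|^2\le\frac\pi2\,pR^2\Big(1+\frac{128\cdot8}{\epsilon_0^2}\Big)\le\frac{1611\,pR^2}{\epsilon_0^2}.$$

We also have $\|\nabla\tilde f(x_t)\|\le L\|x_t-\tilde x\|$ and $R^2\le2L^2(\|x_t-\tilde x\|^2+\Gamma^2)$. Therefore

$$\mathbb E_t\|g_t\|^2\le\|\nabla\tilde f(x_t)\|^2+\frac\pi2\mathbb E_t\|sv\|^2\le\mu^2B\big(\|x_t-\tilde x\|^2+\Gamma^2\big).\tag{14}$$

Let $A_t$ be the event that $x_t$ is computed, and put $e_t=\mathbb E[\mathbf 1_{A_t}\|x_t-\tilde x\|^2]$. The event $A_{t+1}\subseteq A_t$ is determined before the draws in iteration $t$. Write $\ell=t+2B\ge2$. Strong convexity of $\tilde f$ and (14) give

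$$e_{t+1}\le\Big(1-\frac2\ell\Big)e_t+\frac B{\ell^2}(e_t+\Gamma^2).$$

We claim that $e_t\le2B\Gamma^2/(t+2B)$. This holds with equality for $t=0$. If it holds for $t$, then $e_t\le\Gamma^2$, and

$$e_{t+1}\le2B\Gamma^2\,\frac{\ell-1}{\ell^2}\le\frac{2B\Gamma^2}{\ell+1}.$$

In particular, $e_n\le2B\Gamma^2/n$.

Outside $A_n$, the output is $a$ and its squared distance from $\tilde x$ is $\Gamma^2$. We may draw all $n$ indices in advance. The counters only increase, so Lemma 2 shows that the algorithm stops early with probability at most $1/n$. Adding the two contributions and averaging over Steps 1 and 2 proves the lemma. ∎

### D. Proof of Lemma 5

Put $U_i=(b_i,r_i)$ and $\mathcal H_k=\sigma(Z_0,\dots,Z_k)$. We show by induction that

$$\mathbb E\Big[\prod_i\phi_i(U_i)\,\Big|\,\mathcal H_k\Big]=\prod_i\mathbb E[\phi_i(U_i)\mid\mathcal H_k]\tag{15}$$

for all bounded measurable $\phi_1,\dots,\phi_n$. For $k=0$, this follows from independence.

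Suppose that it holds for $k-1$ and that agent $j$ sends $Z_k$. This message is a function of $U_j$ and $Z_0,\dots,Z_{k-1}$. Given $\mathcal H_{k-1}$, the family $(U_i)_{i\ne j}$ therefore has a product law and is independent of $(U_j,Z_k)$. Conditioning further on $Z_k$ leaves that law unchanged and keeps the family independent of $U_j$. This proves (15) for $k$.

By martingale convergence, (15) passes to the limit $k\to\infty$, which is the claim. ∎
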